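# Optimal Control of Thermostatic Loads with Thermal Mass: Characterization of Solution and Sharp Switching Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-cost consumption plan for a heterogeneous population of thermostatic loads with comfort limits, an energy budget and relaxed ON-OFF controls. Fontes, Halder, Becerril and Kumar treated first-order buildings. Here each building is a linear resistance-capacitance network of any order $n$, cooled and measured at the same node, with an inward-pointing condition at the comfort limits. For a nondegenerate price with $n$ integrable derivatives, suppose that an explicit effective price for each building crosses the shadow price of the budget a finite number $S$ of times. We prove that the optimal control is unique, and is that of a thermostat whose set-point moves between the two comfort limits at most $n+S$ times. For two classes of prices the bound is independent of the building. It is $d$ for a polynomial of degree $d\ge1$. It is $2M-2$ for a tariff with $M$ blocks, none priced at the shadow price; without this proviso, some solution has at most $2M$ changes. The bounds $n+S$, $d$ and $2M-2$ are attained for every network. We also show that the piecewise constancy and simultaneous switching asserted in the earlier first-order theorem can fail.

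## I. Introduction

Air conditioners (ACs) can shift their consumption in time because buildings store heat. A load serving entity that holds a price forecast can use this storage to buy a prescribed amount of energy at least cost, while keeping every home within its comfort range. Fontes, Halder, Becerril and Kumar [1], building on [2], studied this problem with one temperature state per home. Their main theorem states that the relaxed optimal control is piecewise constant with four possible values, and that identical loads switch simultaneously. It does not bound the number of switches.

Much of the storage, however, lies in walls and floors, which a first-order model omits. The continuous-time storage algorithm in [3] also has a scalar state. The recent controllers in [4] use models of order at most one, and leave higher orders to future work. Wall dynamics are treated numerically in [5]. For monotone systems, [6]–[8] give conditions under which it is optimal to apply the extreme feasible input at all times, which corresponds here to a set-point that never changes. Switching bounds for linear systems, from Feldbaum's theorem [9] to the variation bounds in [10], concern problems without state constraints. With state constraints, even an integrator chain can have infinitely many junctions [11]. This raises the question: how complicated can the optimal plan be for a building with arbitrarily many thermal masses?

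Section II formulates the problem for resistance-capacitance (RC) networks. Section III proves uniqueness and a switching bound for smooth nondegenerate prices with finitely many crossings. Section IV gives bounds independent of the network for polynomial prices and block tariffs, and establishes sharpness. Section V returns to first-order loads. It shows that two assertions of [1, Thm. 1] are false as stated, so that an extension must modify them. The proofs use Cauer's ladder realization [12] and the variation diminishing property of tridiagonal systems [13], [14]. The new step is to make the comfort constraints enter the adjoint equation as a nonnegative conductance, which cannot create sign changes.

## II. Optimal Planning Problem

For $i\in[N]:=\{1,\dots,N\}$, let the indoor temperature be

$$x_i(t)=f_i(t)-\int_0^t g_i(t-s)u_i(s)\,ds,\qquad g_i(t)=\sum_{j=1}^{n_i}\beta_{ij}e^{-\alpha_{ij}t}. \tag{1}$$

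Here $\beta_{ij}>0$, the rates $\alpha_{i1},\dots,\alpha_{in_i}$ are positive and distinct, and $f_i\in C^1[0,T]$ is the temperature with the AC off.

This covers every network $C\dot\vartheta=-K\vartheta+h(t)-e_1u$ with output $x=\vartheta_1$, where $C$ is positive diagonal, $K$ is symmetric positive definite, and the heat gains $h$ are continuous. To see this, diagonalize $C^{-1/2}KC^{-1/2}$. The model of [1], namely $\dot x_i=-\alpha_i(x_i-\hat x)-\beta_iu_i$ with ambient temperature $\hat x$, has $n_i=1$.

Let $\mathcal A_i$ be the set of *admissible* controls: the measurable $u_i:[0,T]\to[0,1]$ for which $L_i\le x_i\le U_i$ on $[0,T]$. Problem **(P)** is

$$\text{minimize }\int_0^T\pi\sum_{i}u_i\,dt\quad\text{subject to}\quad u_i\in\mathcal A_i,\qquad\int_0^T\sum_iu_i\,dt=E .$$

The price $\pi$ is bounded and measurable, and the budget $E$ is assumed attainable. Each $\mathcal A_i$ is convex and weak\* compact, so a solution exists.

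Call $\pi^*$ a *shadow price* if, for some feasible control, every $u_i$ minimizes $\int_0^T(\pi-\pi^*)u_i\,dt$ over $\mathcal A_i$. The solutions of (P) are then exactly the feasible controls with this property. The optimal cost is convex in $E$, and each of its subgradients is a shadow price. Hence one exists whenever $E$ is interior to the interval of attainable budgets.

We fix a shadow price $\pi^*$ throughout. Nothing is lost at the two extreme budgets. There every feasible $u_i$ minimizes $\pm\int u_i\,dt$, and the proof of Theorem 2(b) with $M=1$ shows that it is unique and never changes set-point.

Differentiating (1) gives $\dot x_i=g_i(0)(v_i-u_i)$, where the continuous function

$$v_i(t):=\frac1{g_i(0)}\Big(\dot f_i(t)-\int_0^t\dot g_i(t-s)u_i(s)\,ds\Big)$$

is the *holding control*. We have $u_i=v_i$ almost everywhere (a.e.) on each level set of $x_i$. For $n_i=1$, $v_i=\alpha_i(\hat x-x_i)/\beta_i$, and its values at $U_i$ and $L_i$ are the controls $\overline u_i$ and $\underline u_i$ of [1].

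We say that $u_i\in\mathcal A_i$ *follows a schedule with at most $m$ changes* if $[0,T]$ can be cut into $m+1$ intervals, each of one of two types:

- a *$U$-phase*, in which $u_i=0$ a.e. on $\{x_i<U_i\}$;
- an *$L$-phase*, in which $u_i=1$ a.e. on $\{x_i>L_i\}$.

These describe an ideal thermostat set to $U_i$ and to $L_i$, respectively.

## III. Characterization of Solution: General Case

Define the *effective price* of load $i$ by

$$\rho_i:=\mathcal D_i\pi,\qquad \mathcal D_i:=\prod_{j=1}^{n_i}\Big(1-\frac1{\alpha_{ij}}\frac d{dt}\Big).$$

For $n_i=1$ this is $\pi-\dot\pi/\alpha_i$, whose discrete-time analogue appears in [4]. A function has *at most $S$ sign changes* if its domain can be cut into $S+1$ intervals, on each of which it is a.e. nonnegative or a.e. nonpositive.

*Assumption A1:* For each $i$, $L_i<U_i$ and $f_i(0)\in[L_i,U_i]$. Whenever a control keeps $x_i$ in $[L_i,U_i]$ up to a time $t$,

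$$x_i(t)=U_i\ \Rightarrow\ v_i(t)<1,\qquad x_i(t)=L_i\ \Rightarrow\ v_i(t)>0 .$$

*Assumption A2:* For each $i$, $\pi\in W^{n_i,1}(0,T)$, and $\pi$ is not of the form $B+\sum_jA_je^{\alpha_{ij}t}$ on any interval.

A1 says that full power cools the room at its upper limit, and that the room warms at its lower limit when the AC is off. For first-order loads it follows from Assumption A1 of [1], and A2 excludes the same exponential prices as in [1]. An equivalent form of this exclusion is that $\rho_i$ is not a.e. constant on any interval.

**Theorem 1.** *Assume A1 and A2. Suppose that, for each $i$, the function $\rho_i-\pi^*$ has at most $S_i<\infty$ sign changes. Then (P) has a unique solution, and $u_i^*$ follows a schedule with at most $n_i+S_i$ changes.*

If $\rho_i$ has finitely many monotone segments, as it does for a price analytic on $[0,T]$, their number can serve as $S_i$. The bound is then uniform in the budget, the comfort limits, the weather and the initial temperatures, subject to A1. Example 1 shows that finiteness of $S_i$ cannot be dropped.

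**Corollary 1.** *Assume A1, and let $u_i$ follow a schedule with at most $m$ changes. Suppose that A1 holds with $0<v_i<1$ at both limits, or that $n_i=1$ and $\hat x$ is constant. Then $u_i$ has at most $2m+2$ arcs, in the cyclic order OFF, hold $U_i$, ON, hold $L_i$, where arcs may be empty. In the second case $u_i$ is piecewise constant with values in $\{0,\overline u_i,1,\underline u_i\}$.*

*Proof.* In a $U$-phase, a departure from $U_i$ would take place with $u_i=0$. If $v_i>0$ there, this gives $\dot x_i>0$, which is impossible. So the phase is an OFF arc followed by a holding arc. If instead $\overline u_i$ is a nonpositive constant, the phase is a single OFF arc. The $L$-phases are symmetric. ∎

### A. Proof of the characterization result

We drop the index $i$ and study the minimization of $\int_0^Tcu\,dt$ over $\mathcal A$, for a cost $c$ such as $\pi-\pi^*$. The intermediate results are proved in the Appendix. The first is classical [12], and replaces the building by a ladder.

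**Lemma 1.** *There are $C=\operatorname{diag}(C_1,\dots,C_n)$ with $C_j>0$, and $\gamma_1,\dots,\gamma_n>0$, such that (1) is equivalent to*

$$x=f-z_1,\qquad C\dot z=-Kz+e_1u,\qquad z(0)=0, \tag{2}$$

*where $(Kz)_j=\gamma_{j-1}(z_j-z_{j-1})+\gamma_j(z_j-z_{j+1})$, with $\gamma_0=0$ and $z_{n+1}=0$. The eigenvalues of $C^{-1}K$ are $\alpha_1,\dots,\alpha_n$.*

The matrix $K$ is positive definite. For two controls $u,\tilde u$, the difference $\delta=\tilde z-z$ satisfies

$$\tfrac12\tfrac d{dt}(\delta^\top C\delta)=-\delta^\top K\delta-(\tilde u-u)(\tilde x-x). \tag{3}$$

Two admissible controls with the same phases have $(\tilde u-u)(\tilde x-x)\ge0$, and so coincide. Thus a schedule determines its control.

Let $\tau=T-t$ and $\check c(\tau)=c(T-\tau)$, and let a prime denote $d/d\tau$. For a bounded measurable $k\ge0$, consider

$$Cp'=-Kp+e_1k(\tau)\phi,\qquad\phi:=\check c-p_1,\qquad p(0)=0. \tag{4}$$

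This is the same ladder, connected through the conductance $k$ to a reservoir at temperature $\check c$.

On an interval where $c\in W^{n,1}$, put $r_1=\check c$ and define $r_2,\dots,r_{n+1}$ successively by

$$C_jr_j'=\gamma_{j-1}(r_{j-1}-r_j)+\gamma_j(r_{j+1}-r_j),\qquad j=1,\dots,n. \tag{5}$$

Then $r_{j+1}=P_j(d/d\tau)\check c$ for a polynomial $P_j$ of degree $j$ with $P_j(0)=1$. If $\zeta$ is an eigenvector of $C^{-1}K$ with eigenvalue $\alpha$, then $e^{-\alpha\tau}\zeta$ solves (5) with $r_{n+1}=0$. Hence $\zeta_1\neq0$ and $P_n(-\alpha)=0$. It follows that $P_n(s)=\prod_j(1+s/\alpha_j)$, and so

$$F(\tau):=r_{n+1}(\tau)=(\mathcal Dc)(T-\tau).$$

The vector $\psi:=(r_1,\dots,r_n)^\top-p$ therefore satisfies

$$C\psi'=-K\psi-e_1k\psi_1+e_n\gamma_nF,\qquad\psi_1=\phi. \tag{6}$$

Call $c$ *regular* if $[0,T]$ can be cut into finitely many intervals, on each of which $c\in W^{n,1}$ and $\mathcal Dc$ has no sign change and is not a.e. zero on any subinterval.

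**Lemma 2.** *If $c$ is regular, then $\phi\ne0$ a.e., for every $k$.*

The next result reduces the state-constrained problem to the linear equation (4).

**Proposition 1.** *Assume A1 and let $c$ be regular. Suppose that $\phi$ has at most $m$ sign changes for every bounded measurable $k\ge0$. Then $\int_0^Tcu\,dt$ has a unique minimizer in $\mathcal A$, and it follows a schedule with at most $m$ changes.*

It remains to count sign changes. For a nonzero vector $Z$, let $V(Z)$ be the number of sign changes among its nonzero entries, and let $\ell(Z)$ be the sign of the first such entry. Define the *charge* of a jump from $Z^-$ to $Z^+$ as

$$V(Z^+)-V(Z^-)+\mathbf 1\{\ell(Z^+)\ne\ell(Z^-)\}.$$

The following is a form of the variation diminishing property [13], [14].

**Lemma 3.** *Let $Z(\tau)$ be a nowhere zero vector function with finitely many jumps. Between jumps, let $Z'=A(\tau)Z$, where $A$ is integrable and tridiagonal with nonnegative off-diagonal entries. Then the number of sign changes of $Z_1$ is at most the initial value of $V(Z)$ plus the sum of the charges of the jumps.*

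*Proof of Theorem 1.* Take $c=\pi-\pi^*$. Then $\mathcal Dc=\rho-\pi^*$, so $c$ is regular. Write $F=|F|\sigma$, where $\sigma\in\{-1,1\}$ is piecewise constant with at most $S$ jumps.

Set $Z=(\psi_1,\dots,\psi_n,\sigma)$. By (6), $Z$ satisfies the hypotheses of Lemma 3: the matrix $A$ has entry $A_{n,n+1}=\gamma_n|F|/C_n$ and zero last row, and $k$ appears only on its diagonal.

Initially $V(Z)\le n$. A jump reverses only the last entry. If $\psi\ne0$ at the jump, then $\ell$ is unchanged and $V$ grows by at most one. If $\psi=0$, then $V$ stays zero. Each charge is therefore at most one, and $\phi$ has at most $n+S$ sign changes for every $k$.

Proposition 1 now applies to each load. Since every solution of (P) consists of minimizers of these single-load problems, the theorem follows. ∎

## IV. Characterization of the Solution: Polynomial and Block Price Cases

A *block tariff* is a price that is constant on each of $M$ intervals partitioning $[0,T]$. Hourly day-ahead prices have this form, and they violate A2 both here and in [1]. For block tariffs and for polynomials, the order of the network disappears from the bound.

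**Theorem 2.** *Assume A1.*

*(a) If $\pi$ is a polynomial of degree $d\ge1$, then (P) has a unique solution, and each $u_i^*$ follows a schedule with at most $d$ changes.*

*(b) If $\pi$ is a tariff with $M$ blocks, none priced at $\pi^*$, then (P) has a unique solution, and each $u_i^*$ follows a schedule with at most $2M-2$ changes.*

*(c) For every tariff with $M$ blocks, (P) has a solution in which each $u_i^*$ follows a schedule with at most $2M$ changes.*

*Proof.* (a) Let $c=\pi-\pi^*$. Since $P_j(0)=1$, the polynomials $r_1,\dots,r_{n+1}$ have the same leading term. In particular $c$ is regular, and $F$ has at most $d$ sign changes on the whole real line.

Extend $k$ and $p$ by zero to $\tau<0$, so that (6) holds there with $\psi_j=r_j$. At a sufficiently negative time, all of $r_1,\dots,r_{n+1}$ have the same sign. Start the argument of Theorem 1 at that time. The initial value of $V$ is zero and there are at most $d$ jumps, so $\phi$ has at most $d$ sign changes. Apply Proposition 1.

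(b) Let $c$ be any step function with $M$ blocks and no zero value. It is regular, since $\mathcal Dc=c$ on each block. Put $q_0=\phi$ and $q_j=p_j-p_{j+1}$ for $1\le j\le n$, with $p_{n+1}=0$. Equation (4) becomes

$$C_1p_1'=kq_0-\gamma_1q_1,\qquad C_jp_j'=\gamma_{j-1}q_{j-1}-\gamma_jq_j\quad(2\le j\le n).$$

Within a block, $q_0'=-p_1'$ and $q_j'=p_j'-p_{j+1}'$. Hence $Z=(q_0,\dots,q_n)$ solves a tridiagonal system with nonnegative off-diagonal entries. It never vanishes, because its entries sum to $\check c$.

Initially $Z=(\check c(0),0,\dots,0)$, so $V=0$. Each of the $M-1$ price jumps changes only $q_0$, and so has charge at most two. Lemma 3 and Proposition 1 give a unique minimizer with at most $2M-2$ changes. Now take $c=\pi-\pi^*$.

(c) For $s\in[0,T]$ and small $\varepsilon>0$, let

$$c_{\varepsilon,s}(t)=\pi(t)-\pi^*+\varepsilon\operatorname{sign}(t-s).$$

This cost has at most $M+1$ blocks, none with value zero. By the proof of (b), each load has a unique minimizer $u_i^{\varepsilon,s}$, with at most $2M$ changes. The cost is continuous in $s$ in the $L^1$ norm. By compactness and uniqueness, $u_i^{\varepsilon,s}$ is weak\* continuous in $s$, so the total energy $E(s)$ of these controls is continuous.

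Let $u^*$ solve (P). Then

$$\int(\pi-\pi^*+\varepsilon)(u_i^{\varepsilon,0}-u_i^*)\,dt\le0\le\int(\pi-\pi^*)(u_i^{\varepsilon,0}-u_i^*)\,dt .$$

Thus $E(0)\le E$, and likewise $E(T)\ge E$. Choose $s=s(\varepsilon)$ with $E(s)=E$.

Let $\varepsilon\to0$ along a sequence on which the controls converge weak\*, the phase types are fixed, and the phase endpoints converge. The temperatures converge uniformly. The limit is feasible and minimizes each $\int(\pi-\pi^*)u_i\,dt$, so it solves (P). On a compact set interior to a limiting $U$-phase on which $x_i<U_i$, the approximating controls eventually vanish, and so does their limit. The $L$-phases are symmetric. ∎

### A. Sharpness

**Theorem 3.** *Let $N=1$, and fix $T>0$ and any kernel $g$ of order $n$ as in (1). In each case below, the remaining data can be chosen so that the relevant hypotheses above hold and the unique solution follows no schedule with fewer changes than stated.*

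*(a) For every $S\ge0$ and a suitable analytic price for which $\rho-\pi^*$ has $S$ sign changes: $n+S$ changes.*

*(b) For every $d\ge1$ and a suitable polynomial price of degree $d$: $d$ changes.*

*(c) For every tariff with $M$ strictly increasing levels: $2M-2$ changes.*

The proof is in Appendix E. We do not claim that the bound $2M$ in Theorem 2(c) is sharp.

## V. The First-Order Case: Synchronization

Identical loads need not switch simultaneously. What is true is that their controls are ordered, and that their total disagreement is limited by the initial temperature difference.

**Proposition 2.** *Suppose that (P) has a unique solution. Let $i,j$ be first-order loads with the same $\alpha,\beta,L,U,\hat x$, and let $x_i(0)\ge x_j(0)$. Then $x_i^*\ge x_j^*$, $u_i^*\ge u_j^*$ a.e., and*

$$\beta\int_0^Te^{\alpha t}|u_i^*-u_j^*|\,dt\le x_i(0)-x_j(0). \tag{7}$$

### A. Examples

Both examples use $\alpha=\beta=\hat x=1$, $L=0$, $U=1/2$ and $\pi^*=0$. The lower limit holds automatically, since $\dot x\ge-x$. Put $y=e^t(1/2-x)$ and $\theta=e^{-t}\pi$. Then $\dot y=e^t(u-1/2)$, the comfort constraint is $y\ge0$, and the cost of a load is $\int\theta\dot y\,dt$ up to a constant.

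Both examples satisfy Assumptions A1, A2 and the equal dynamics hypothesis H1 of [1]. The budget condition there reads $NT/2\le E<NT$.

*Example 1 (the control need not be piecewise constant).* Let $N=T=1$, $x(0)=1/2$, and

$$\theta(t)=1-\varepsilon e^{-1/t}(2+\sin t^{-2}),\qquad\theta(0)=1 .$$

For small $\varepsilon>0$, the price $\pi=e^t\theta$ is $C^\infty$ and strictly increasing, and $0<\theta(t)<\theta(0)$ for $t>0$. The derivative $\dot\theta$ takes both signs arbitrarily near $0$. Since $\theta$ is analytic on $(0,1]$ and not monotone, $\pi$ is not of the form $Ae^t+B$ on any interval.

Let $E$ be the energy of a minimizer of $\int\pi u\,dt$ over $\mathcal A$. Every solution of (P) is then such a minimizer. Suppose that one is constant on an interval $(0,t_0)$. Its value there is at least $1/2$.

If the value is $1/2$, add to $y$ a small nonnegative bump supported in $(0,t_0)$ where $\dot\theta>0$. This lowers the cost.

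If the value exceeds $1/2$, let $t_1$ be the first positive zero of $y$, or $T$ if there is none. Replace $y$ by $\max(y-\eta,0)$ on $[0,t_1]$. This is admissible, and for small $\eta>0$ it saves

$$\int_0^{t_1}\theta\,d\min(y,\eta)\ \ge\ -\int_0^{t_1}\dot\theta\min(y,\eta)\,dt=\eta\big(\theta(0)-\theta(t_1)\big)+o(\eta)>0 .$$

Hence no solution is constant on any initial interval. In particular $E<1$. Also $E=1/2+e^{-1}y(1)+\int_0^1e^{-t}y\,dt\ge1/2$, so the budget condition holds.

*Example 2 (switching need not be simultaneous).* Let $N=2$, $T=\log4$, $x_1(0)=1/2$ and $x_2(0)=1/4$. With $s=e^t$, let $\theta=s(5-s)$. Put $a_1=2$ and $a_2=11/6$. Let load $i$ be ON for $s<a_i$, OFF for $a_i<s<5-a_i$, and use $u_i=1/2$ afterwards. Direct integration shows that $y_i\ge0$, and that $y_i=0$ from $t_i=\log(5-a_i)$ on.

The function $\chi(t)=\theta(\max(t,t_i))$ is positive and nonincreasing. Moreover, $\theta-\chi$ is negative on the ON arc, positive on the OFF arc, and zero afterwards. Every admissible $\tilde y$ with $\tilde y(0)=y_i(0)$ therefore satisfies

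$$\int\theta\,d(\tilde y-y_i)=\int(\theta-\chi)\,d(\tilde y-y_i)+\chi(T)\tilde y(T)-\int_{t_i}^T\tilde y\dot\chi\,dt\ge0 .$$

So these controls solve (P) for their own energy $E\approx1.56$, which lies in $[T,2T)$. The solution is unique by Theorem 1. The two loads switch OFF at the different times $\log2$ and $\log(11/6)$. Both sides of (7) equal $1/4$, so (7) is sharp.

## VI. Conclusions

For RC buildings satisfying the inward-pointing condition, and for the prices covered by Theorems 1 and 2, the relaxed planning problem is solved by thermostat schedules that use only the two comfort limits. The number of set-point changes has explicit bounds, which are sharp except possibly when a tariff level equals the shadow price. For polynomial prices and block tariffs these bounds do not grow when the building model is refined. The problem thus reduces exactly to choosing an initial set-point and a bounded number of change times for each load. We have not given closed forms for these times, nor treated minimum switching periods.

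## Appendix: Proof of Intermediate Results

### A. Proof of Lemma 1

Let $\Lambda=-\operatorname{diag}(\alpha_j)$ and $b=(\sqrt{\beta_j})_j$. The vectors $b,\Lambda b,\dots,\Lambda^{n-1}b$ are independent. In their Gram–Schmidt basis, $\Lambda$ becomes a symmetric tridiagonal matrix $J$ with positive off-diagonal entries, and $g(t)=g(0)e_1^\top e^{Jt}e_1$.

The vector $\zeta=\int_0^\infty e^{Jt}e_n\,dt$ has positive entries and satisfies $J\zeta=-e_n$. Multiply it by a positive constant so that $\zeta_1^2=1/g(0)$. Put $R=\operatorname{diag}(\zeta)$, $C=R^2$ and $K=-RJR$.

The matrix $K$ is symmetric and tridiagonal, with negative off-diagonal entries. Its row sums vanish except for the last, which is positive. So it has the stated form. Finally, $C^{-1}K=-R^{-1}JR$ has eigenvalues $\alpha_j$, and

$$e_1^\top e^{-C^{-1}Kt}C^{-1}e_1=\zeta_1^{-2}e_1^\top e^{Jt}e_1=g(t).\qquad∎$$

### B. Proof of Lemma 2

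Work on one interval from the definition of regularity. An absolutely continuous function has zero derivative a.e. on its zero set. Applying this to rows $1,\dots,n-1$ of (6) in turn gives $\psi=0$ a.e. on $\{\phi=0\}$.

Suppose that $\psi(\tau_1)=\psi(\tau_2)=0$ with $\tau_1<\tau_2$. Let $\Phi$ be the transition matrix of the homogeneous part of (6). That system has nonnegative off-diagonal entries, so $\Phi_{nn}(\tau_2,s)>0$ for $s\le\tau_2$. Variation of constants gives

$$\int_{\tau_1}^{\tau_2}\Phi_{nn}(\tau_2,s)F(s)\,ds=0,$$

which contradicts regularity. So $\psi$ vanishes at most once on the interval. ∎

### C. Proof of Proposition 1

We replace the state constraints by steep smooth feedbacks, an idea also used for sweeping processes [15].

*Step 1: an unconstrained problem.* Put $\xi=(x-L)/(U-L)$. For an integer $\nu\ge2$, let

$$a_\nu(\xi)=\xi^\nu,\qquad b_\nu(\xi)=1-(1-\xi)^\nu\qquad(0\le\xi\le1).$$

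Both are increasing, and $0\le a_\nu\le b_\nu\le1$. Extend them to bounded $C^1$ functions on $\mathbb R$ with bounded derivatives. Consider (2) with

$$u=(1-w)a_\nu(\xi)+w\,b_\nu(\xi), \tag{8}$$

where $w:[0,T]\to[0,1]$ is the new control.

Every $w$ gives $u\in\mathcal A$. Indeed, let $[0,t_0]$ be the largest initial interval on which $\xi\in[0,1]$, and suppose $t_0<T$. If $\xi(t_0)=1$, then $v(t_0)<1$ by A1, while $u(t)\to1$ as $t\to t_0$. So $\dot x<0$ a.e. just after $t_0$, which contradicts maximality. The case $\xi(t_0)=0$ is symmetric.

*Step 2: its solution.* Minimize $\int cu\,dt$ over $w$. The dynamics and running cost are measurable in time, affine in $w\in[0,1]$, and $C^1$ in $z$ with bounded derivatives. The final state is free. For such problems a minimizer exists, and Pontryagin's principle holds with cost multiplier one and zero final costate [16]. Denote the resulting control (8) by $u_\nu$, and its normalized temperature by $\xi_\nu$.

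Write the costate as $-Cp$. The Hamiltonian to be minimized is then $(c-p_1)u+p^\top Kz$. Since $x=f-z_1$, the adjoint equation is

$$C\dot p=Kp-e_1k\,(c-p_1),\qquad p(T)=0,$$

where $k=\partial u/\partial x\ge0$ is the derivative of (8) along the minimizer. In reversed time this is (4).

The minimum condition gives $u_\nu=a_\nu(\xi_\nu)$ a.e. where $c>p_1$, and $u_\nu=b_\nu(\xi_\nu)$ a.e. where $c<p_1$. By the hypothesis and Lemma 2, $[0,T]$ splits into $m+1$ intervals, on each of which one of these two laws holds a.e.

*Step 3: approximation of admissible controls.* Given $u\in\mathcal A$, drive (2) by the feedback

$$\tilde u=\operatorname{median}\{a_\nu(\tilde\xi),\,u(t),\,b_\nu(\tilde\xi)\}.$$

This is Lipschitz in the state and has the form (8) for a measurable $w$. Where $\tilde u>u$, we have $\tilde u-u\le\tilde\xi^\nu$ and $\tilde\xi-\xi\ge\tilde\xi-1$. Hence

$$(\tilde u-u)(\tilde\xi-\xi)\ge-\tilde\xi^\nu(1-\tilde\xi)\ge-1/\nu .$$

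By symmetry, the lower bound $-1/\nu$ also holds where $\tilde u<u$. By (3), $\tilde z\to z$ uniformly as $\nu\to\infty$. Integrating (2) then gives $\int_0^t(\tilde u-u)\,ds\to0$ for every $t$, so $\tilde u\to u$ weak\*. Consequently

$$\limsup_{\nu\to\infty}\int cu_\nu\,dt\le\int cu\,dt\qquad\text{for every }u\in\mathcal A. \tag{9}$$

*Step 4: the limit.* Pass to a subsequence on which $u_\nu\to u^*$ weak\*, the endpoints of the $m+1$ intervals converge, and the law used on each is fixed. The temperatures converge uniformly. Thus $u^*\in\mathcal A$, and $u^*$ is a minimizer by (9).

Consider a limiting interval with the law $a_\nu$. On any compact subset of its interior where $x^*<U$, we have $u_\nu=(\xi_\nu)^\nu\to0$ uniformly. So it is a $U$-phase of $u^*$. Likewise the intervals with the law $b_\nu$ become $L$-phases.

*Step 5: uniqueness.* We claim that any minimizer $u$ takes values in $\{0,1\}$ a.e. on $\{L<x<U\}$. Otherwise there are a compact interval $I\subset\{L<x<U\}$ and $\eta>0$ such that $B=\{t\in I:\eta\le u\le1-\eta\}$ has positive measure.

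On $B$, let $h$ be $c$ minus its $L^2(B)$ projection onto the span of the functions $e^{\alpha_jt}$. Set $h=0$ elsewhere. Every function $c-\sum_jA_je^{\alpha_jt}$ is regular, because $\mathcal D$ annihilates the sum. By Lemma 2 with $k=0$, it is nonzero a.e. So $h$ is bounded and nonzero.

By orthogonality, $\int_0^tg(t-s)h(s)\,ds$ vanishes for $t\notin I$. Hence $u-\varepsilon h\in\mathcal A$ for small $\varepsilon>0$, and its cost is lower by $\varepsilon\int h^2dt$. This proves the claim.

Now let $u,\tilde u$ be minimizers. Their average is a minimizer whose temperature lies in $(L,U)$ wherever $x\ne\tilde x$. The claim forces $u=\tilde u$ a.e. on that set. So $(\tilde u-u)(\tilde x-x)=0$ a.e., and (3) gives $\tilde z=z$ and $\tilde u=u$. ∎

### D. Proof of Lemma 3

Multiplication by a positive diagonal matrix preserves $V$. Adding to one entry a nonnegative multiple of a neighbor cannot increase $V$: insert the new value between the two entries, which preserves $V$, and then delete the old entry.

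Approximate $A$ in $L^1$ by step functions of the same type and use the Lie product formula. This expresses the transition matrix as a limit of products of these operations. Since $V$ is lower semicontinuous, it is nonincreasing between jumps.

Let $[a,b]$ contain no jump. Apply this fact to the system enlarged by a constant, uncoupled first entry equal to $-\ell(Z(b))$. We obtain

$$V(Z(b))+\mathbf 1\{\ell(Z(b))\ne\ell(Z(a))\}\le V(Z(a)). \tag{10}$$

Suppose that $Z_1$ has alternating nonzero signs at $m+1$ successive continuity points. Then $\ell(Z)$ alternates at these points. Subdivide the time interval at these points and at the jumps. Summing (10) over the pieces and adding the charges shows that $m$ is at most the initial value of $V$ plus the total charge. ∎

### E. Proof of Theorem 3

In each case we specify $c=\pi-\pi^*$, and let $E$ be the energy of a minimizer of $\int cu\,dt$ over $\mathcal A$. Then $\pi^*$ is a shadow price.

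For (b), choose comfort limits so wide that no control reaches them, and let $c$ have $d$ simple roots in $(0,T)$. The minimizer is the indicator of $\{c<0\}$, which needs $d$ changes.

For (a) and (c), take $f(t)=\frac12\int_0^tg(s)\,ds$ and $[L,U]=[-\varepsilon,\varepsilon]$. The control $1/2$ gives $x\equiv0$. Let $\delta$ be the deviation of $z$ from its trajectory under this control, so that $x=-\delta_1$ and $v=\frac12+(K\delta)_1$.

Rows $2,\dots,n$ of (2) show that $\delta=O(\varepsilon)$ as long as $|x|\le\varepsilon$. Thus $v=\frac12+O(\varepsilon)$. For small $\varepsilon$, A1 holds, and $x$ is nondecreasing in $U$-phases and nonincreasing in $L$-phases.

*Claim.* Suppose that

$$c(t)=\int_{(t,T]}g(s-t)\,d\mu(s)\quad\text{a.e.} \tag{11}$$

for a finite signed measure $\mu$ on $(0,T]$. Suppose also that $\mu$ is nonzero and of alternating sign on $m+1$ successive disjoint intervals, which may be single points. Then, for small $\varepsilon$, a minimizer needs at least $m$ changes.

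To prove this, note that Fubini's theorem gives $\int c\,(u-\frac12)\,dt=-\int x\,d\mu$. Fix a Lipschitz function $\eta$ with $\eta(0)=0$ and $|\eta|\le1$. For small $\varepsilon$, the trajectory $x=\varepsilon\eta$ is admissible, since its control is $v-\varepsilon\dot\eta/g(0)=\frac12+O(\varepsilon)$. The supremum of $\int\eta\,d\mu$ over such $\eta$ is the total variation $\|\mu\|$. So the optimal trajectories satisfy $\int(x/\varepsilon)\,d\mu\to\|\mu\|$.

Since $|x/\varepsilon|\le1$, for small $\varepsilon$ the temperature takes the sign of $\mu$ somewhere in each of the $m+1$ intervals. Starting from $x(0)=0$, it therefore has $m+1$ successive increments of alternating sign. These require $m+1$ phases, which proves the claim.

(a) The function $G(\omega)=\sum_j\beta_j/(\alpha_j-\omega)$ has one zero between each two consecutive poles. Take these $n-1$ positive zeros together with $S+1$ distinct negative numbers. Let $h$ be a nonzero combination of the corresponding $n+S$ exponentials $e^{\omega t}$ that vanishes at $n+S-1$ prescribed points of $(0,T)$.

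By Rolle's theorem, a nonzero combination of $j$ real exponentials has at most $j-1$ real zeros, counted with multiplicity. So the prescribed zeros of $h$ are simple, it has no others, and all its coefficients are nonzero.

Let $\mu$ have density $h$ and an atom of mass $-h(T)$ at $T$, and define $c$ by (11). Then $c$ is analytic, and the claim applies with $m=n+S$.

A density $e^{\omega t}$ contributes to $c$ the term $G(\omega)e^{\omega t}$ plus a combination of the $e^{\alpha_jt}$. The atom contributes only such a combination. Hence $\mathcal Dc$ is a nonzero combination of the $S+1$ exponentials with negative exponents. It is not constant on any interval, and it has at most $S$ sign changes. So Theorem 1 applies, and together with the claim it shows that there are exactly $S$.

(c) Work in reversed time, with all functions zero for $\tau<0$. Put $p_1=\check c$, and let $p_2,\dots,p_n$ solve rows $2,\dots,n$ of $Cp'=-Kp$, with $p_{n+1}=0$. Then $C\,dp=-Kp\,d\tau+e_1\,d\check\mu$ on $[0,T)$, where

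$$d\check\mu=C_1\,d\check c+\gamma_1(p_1-p_2)\,d\tau .$$

By Lemma 1, (11) holds for the time reversal $\mu$ of $\check\mu$.

When $c\equiv1$, the functions $1-p_j$, $2\le j\le n$, start at one and solve a linear system with nonnegative off-diagonal entries and nonnegative forcing. They stay positive, so the density $\gamma_1(1-p_2)$ has a positive lower bound on $[0,T]$.

By linearity, for sufficiently negative $\pi^*$ both $c=\pi-\pi^*$ and the density of $\mu$ are positive. Since the tariff increases, $\mu$ has a negative atom at each of the $M-1$ price jumps. The claim applies with $m=2M-2$. ∎

### F. Proof of Proposition 2

Let $\Delta=e^{\alpha t}(x_i^*-x_j^*)$, so that $\dot\Delta=-\beta e^{\alpha t}(u_i^*-u_j^*)$. Suppose that $\Delta(t_0)\ge0$ and that $\Delta$ later exceeds $\Delta(t_0)$. Let $I$ be a component of $\{t>t_0:\Delta(t)>\Delta(t_0)\}$, and exchange the two controls on $I$. On $I$, the new temperatures are

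$$x_i^*-e^{-\alpha t}\big(\Delta-\Delta(t_0)\big),\qquad x_j^*+e^{-\alpha t}\big(\Delta-\Delta(t_0)\big).$$

Both lie between $x_j^*$ and $x_i^*$, and the temperatures are unchanged outside $I$. The aggregate consumption is also unchanged. This gives a second solution of (P), a contradiction.

So $\Delta$ never rises above an earlier nonnegative value. By symmetry, it never falls below an earlier nonpositive value. Since $\Delta$ is continuous and $\Delta(0)\ge0$, it is nonnegative and nonincreasing. This gives both orderings, and the left side of (7) equals $\Delta(0)-\Delta(T)\le\Delta(0)$. ∎
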